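\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{theorem}{section}
\spnewtheorem{MyLemma}[theorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem*{MyProof}{Proof}{\bfseries}{\upshape}
\newcommand\TSP[1]{\mathrm{TSP}(#1)}
\newcommand\epr{\mathrm{epr}}
\newcommand\ex{\mathrm{ex}}

\begin{document}
\title{Almost Simplicial Facets and the Range of Strength Indicators
for the Traveling Salesman Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Simplicial Facets of the Traveling Salesman Polytope}
\institute{}
\maketitle

\begin{quotation}
\noindent A chain is no stronger than its weakest link.\\
\hspace*{\fill}Proverb
\end{quotation}

\begin{abstract}
Warme grades a facet by the fraction of extreme points it contains
(EPR) and by its distance from the centroid (CD). The weak version of
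CD measures the distance to the facet's hyperplane instead. We study
how far these indicators can vary over \emph{all} facets of the
symmetric traveling salesman polytope $\TSP{n}$.

For every sufficiently large $n$ we construct a facet containing only
$(1+o(1))\,n(n-3)/2$ tours, asymptotically the fewest that its
dimension allows. Each of these tours has at most four edges outside
one fixed pair of cycles. The facet therefore has CD squared at least
$n-10$, while no facet reaches $n-2$. Its weak CD nevertheless tends
to $\sqrt2$, as does that of a balanced subtour inequality.

At the other extreme, for $n\ge5$ every facet other than a
non-negativity facet has weak CD squared at least $(n-3)/(n-1)$ and
EPR at most $2/(n-1)$, with equality only for $x_e\le1$. It follows
that CD is at most $\sqrt n$ times weak CD. Our facet attains this
bound within a factor $\sqrt2+o(1)$.

\keywords{Traveling salesman problem \and Facets \and
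Extreme point ratio \and Centroid distance}

\noindent{\bf Mathematics Subject Classification (2020):}
90C57, 90C27, 52B12
\end{abstract}

\section{Introduction}

The subject of this paper is how weak, and how strong, a facet of the
traveling salesman polytope can be. Warme~\cite{Warme} made this
question quantitative with the extreme point ratio (EPR) and two
versions of the centroid distance (CD). He gave closed forms for the
non-negativity and subtour inequalities, and for the weak CD of
3-toothed combs. He also asked how different facet classes rank, and
how badly two indicators can disagree.

Closed forms for particular classes cannot say where the scale ends,
since no complete list of facets is known. Two limits are evident. A
facet contains at least $n(n-3)/2$ tours, and it is no farther from the
centroid than a tour is. The subtours are very far from both limits:
each contains at least a $2^{-n}$ fraction of all tours and lies within
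distance $\sqrt2$ of the centroid. We show that one facet can
approach both limits at once.

Earlier work bears on the question in several ways:
\begin{enumerate}
\item Counting the tours on a facet was suggested by Naddef and
Rinaldi~\cite{Crown}. For small $n$ this can be done by
enumerating the facets; see Christof and Reinelt~\cite{Small}.
Goemans~\cite{Goemans} compares inequalities by a different measure,
based on the objective value.
\item Barvinok and Blekherman~\cite{BB} computed the inscribed and
circumscribed balls of $\TSP{n}$. The inscribed ball touches the
non-negativity facets, so these have the smallest CD.
\item Billera and Sarangarajan~\cite{BS} realized every zero-one
polytope as a face of an asymmetric traveling salesman polytope.
Such faces need not be facets.
\item Inequalities derived from barely non-Hamiltonian graphs force a
tour to buy an expensive edge, and are tight when it buys just one; see
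Chv\'atal~\cite{Chvatal} and Papadimitriou and Wolfe~\cite{PW}. Our
construction borrows this idea. It also uses the familiar device of
giving each edge a tight tour that determines its coefficient, as in
the proof for the circlet inequalities of Gutekunst and
Williamson~\cite{Circlet}.
\end{enumerate}
Facet proofs ordinarily need only exhibit enough tight tours. We must
also exclude nearly all others. We know of no earlier infinite family of
facets of $\TSP{n}$ with $O(n^2)$ tours, or whose tours differ pairwise
in a bounded number of edges.

Our contributions are:
\begin{itemize}
\item The minimum EPR of a facet, up to a factor $1+o(1)$.
\item The maximum CD squared of a facet, up to an additive constant,
for large $n$.
\item For every $n\ge5$, the exact maximum EPR and minimum weak CD
among facets other than the non-negativity facets.
\item The largest ratio of CD to weak CD, up to a factor
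$\sqrt2+o(1)$.
\end{itemize}

Section~\ref{sec:notation} fixes notation, and
Section~\ref{sec:summary} states the results.
Section~\ref{sec:bounds} proves the bounds that hold for all facets.
Section~\ref{sec:facet} constructs the new facet.
Section~\ref{sec:validation} checks our formulae against known values.
Sections~\ref{sec:future} and~\ref{sec:conclusion} give open problems
and conclusions.

\section{Notation and Definitions}
\label{sec:notation}

\noindent{\bf The Polytope:}
Let $n\ge5$ and $K_n=(V,E)$. We identify a tour with its incidence
vector, and $\TSP{n}$ is the convex hull of the $(n-1)!/2$ tours. Its
affine hull is given by the degree equations $x(\delta(v))=2$, its
dimension is $n(n-3)/2$, and the non-negativity and subtour
inequalities define facets~\cite{GP}. The subtours with $|S|=2$ are the
inequalities $x_e\le1$. A tour is \emph{tight} for an inequality if it
satisfies it with equality.

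A \emph{potential} is a vector whose entry on edge $uv$ has the form
$p_u+p_v$. The potentials are exactly the linear functions that are
constant on all tours. Let $\Pi$ be the orthogonal projection onto
their orthogonal complement
$\{z: z(\delta(v))=0\text{ for all }v\}$.

\medskip\noindent{\bf Indicators:}
The centroid $C$ has all entries equal to $2/(n-1)$. For a facet $F$
containing $\tau(F)$ tours, EPR, CD and weak CD are
\[
\epr(F)=\frac{2\,\tau(F)}{(n-1)!},\qquad
d(F)=\min_{y\in F}\|y-C\|,\qquad
d_w(F)=\min_{y\in\mathrm{aff}(F)}\|y-C\|.
\]
Large EPR and small CD are read as strength. If $F$ lies on the
hyperplane $a\cdot x=\beta$ and $\Pi a\neq0$, then
\begin{equation}\label{eq:dw}
d_w(F)=|a\cdot C-\beta|\,/\,\|\Pi a\|.
\end{equation}
Every $y$ satisfying the degree equations has
\begin{equation}\label{eq:norm}
\|y-C\|^2=\|y\|^2-\frac{2n}{n-1}.
\end{equation}
From~\cite{Warme} we use that $d=d_w$ for non-negativity and subtour
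facets, and that a subtour on $k$ vertices has
\begin{equation}\label{eq:subtour}
\epr=n\Big/\binom nk,\qquad
d_w^2=\frac{2(k-1)(n-2)(n-k-1)}{k(n-1)(n-k)}.
\end{equation}

\noindent{\bf Cycles and Chords:}
Consider a cycle whose vertices are numbered consecutively. A
\emph{chord} is a pair of non-adjacent vertices. A cycle edge is
\emph{broken} by a subgraph that does not contain it. A Hamiltonian
path on the vertices of the cycle that uses no chord has adjacent ends.
One that uses the single chord $\{i,j\}$ either breaks $\{i,i+1\}$ and
$\{j,j+1\}$ and has ends $i+1,j+1$, or breaks $\{i,i-1\}$ and
$\{j,j-1\}$ and has ends $i-1,j-1$. Both paths exist.

\section{Summary of Results}
\label{sec:summary}

\begin{theorem}\label{th:bounds}
Let $n\ge5$, and let $F$ be a facet of $\TSP{n}$ other than a
non-negativity facet. Then
\[
\frac{n-3}{n-1}\le d_w(F)^2\le d(F)^2\le\frac{n(n-3)}{n-1},
\qquad
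\frac{n(n-3)}{(n-1)!}\le\epr(F)\le\frac2{n-1}.
\]
The lower bound on $d_w$ and the upper bound on EPR are each attained
exactly by the facets $x_e\le1$.
\end{theorem}

The upper bound on $d$ and the lower bound on EPR are the two evident
limits from the introduction. Our main result is that neither can be
improved except in lower order terms.

\begin{theorem}\label{th:main}
For every sufficiently large $n$ there is a facet $F_n$ of $\TSP{n}$
such that:
\begin{enumerate}
\item[(a)] $\tau(F_n)=\bigl(1+O(n^{-1/11})\bigr)\,n(n-3)/2$;
\item[(b)] every tour of $F_n$ has at most four edges outside one fixed
pair of disjoint cycles covering $V$, and $d(F_n)^2\ge n-10$;
\item[(c)] $d_w(F_n)^2=2+O(n^{-1/22})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:bounds}, with $d=d_w$ for non-negativity facets, gives
\[
d_w(F)\le d(F)\le\sqrt n\;d_w(F)
\]
for every facet. For $F_n$ the ratio $d/d_w$ is $(1+o(1))\sqrt{n/2}$.

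Table~\ref{tab:summary} places $F_n$ among the familiar facets. The
smallest comb has a handle of three vertices and three teeth that are
single edges. It is tight on the $2(n-5)!$ tours through all three
teeth and a given handle edge. The average of those tours has four
entries equal to $1$ and all others $O(1/n)$. This gives the EPR and CD
entries for the comb. The other entries above the last row are
from~\cite{Warme}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\setlength{\tabcolsep}{5pt}
\caption{Indicators for facets of $\TSP{n}$}\label{tab:summary}
\begin{tabular}{|l|c|c|c|}\hline
Facet & EPR & $d_w^2$ & $d^2$\\\hline
$x_e\ge0$ & $\frac{n-3}{n-1}$ & $\frac4{(n-1)(n-3)}$ &
  $\frac4{(n-1)(n-3)}$\\
$x_e\le1$ & $\frac2{n-1}$ & $\frac{n-3}{n-1}$ & $\frac{n-3}{n-1}$\\
Subtour, $|S|=\lfloor n/2\rfloor$ & $n/\binom n{\lfloor n/2\rfloor}$ &
  $2-o(1)$ & $2-o(1)$\\
Smallest comb & $\Omega(n^{-4})$ & $8/3+o(1)$ & $O(1)$\\
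$F_n$ & $(1+o(1))\frac{n(n-3)}{(n-1)!}$ & $2+o(1)$ & $n-O(1)$\\\hline
\end{tabular}
\end{table}

Weak CD thus rates $F_n$ as stronger than the smallest comb, although
EPR and CD both give $F_n$ asymptotically the worst value possible.

\section{Bounds for All Facets}
\label{sec:bounds}

We put the facet in a form whose coefficients make a doubly stochastic
matrix, and then compare its squared norm with its heaviest tour. Marcus
and Ree~\cite{MR} made the analogous comparison with the heaviest
permutation. As with the tight triangular form of Naddef and
Rinaldi~\cite{Graphical}, the starting point is that every edge lies in
a tight tour.

\subsection{A Normal Form}

\begin{MyLemma}\label{lem:normal}
Every facet $F$ other than a non-negativity facet is defined by an
inequality $\omega\cdot x\le2$ with $\omega\ge0$ and
$\omega(\delta(v))=1$ for all $v$. Moreover,
\begin{equation}\label{eq:normal}
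d_w(F)^2=\left(\frac{n-2}{n-1}\right)^2\Big/
\left(\|\omega\|^2-\frac n{2(n-1)}\right).
\end{equation}
If $F$ is not one of the facets $x_e\le1$, then $\omega_e\le1/2$ for
all $e$.
\end{MyLemma}

\begin{MyProof}
Write $F$ as $a\cdot x\le D$ with $\Pi a=a$. Then $a\cdot C=0$, so $D>0$,
and we scale to $D=(n-2)/(n-1)$. Orient a tight tour, and let $\sigma$
be its successor map. For $u\ne v$,
\begin{equation}\label{eq:2opt}
a(u,v)+a(\sigma u,\sigma v)\le a(u,\sigma u)+a(v,\sigma v).
\end{equation}
This is an identity if $u,v$ are adjacent on the tour. Otherwise it
says that a 2-exchange does not increase $a\cdot x$. Summing over
$v\ne u$ gives $0\le(n-2)\,a(u,\sigma u)+D$.

Every edge lies in a tight tour, since $F$ is not a facet $x_e=0$.
Hence $\omega_e=a_e+1/(n-1)$ is non-negative. We also have
$\omega(\delta(v))=1$, right hand side $D+n/(n-1)=2$, and
$\|\omega\|^2=\|a\|^2+n/(2(n-1))$. Now~\eqref{eq:dw}
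gives~\eqref{eq:normal}.

If $F$ is not the facet $x_{uv}=1$, some tight tour avoids $uv$.
Inequality~\eqref{eq:2opt} also holds for $\omega$, and gives
$\omega(u,v)\le\omega(u,\sigma u)+\omega(v,\sigma v)$. Adding this over
the two orientations of the tour yields
$2\omega_{uv}\le2(1-\omega_{uv})$.
\qed
\end{MyProof}

The next lemma is a fractional version of the $2/3$ bound of Fisher,
Nemhauser and Wolsey~\cite{FNW}.

\begin{MyLemma}\label{lem:twothirds}
Let $\omega\ge0$, and let $0\le y\le1$ satisfy the degree equations.
Then some tour $T$ has $\omega\cdot T\ge\frac23\,\omega\cdot y$.
\end{MyLemma}

\begin{MyProof}
We may assume that $y$ is an extreme point of these constraints. As is
well known, its fractional edges then have value $1/2$ and form
vertex-disjoint odd cycles. (Their incidence columns are linearly
independent, and no vertex meets exactly one of them.) Call these
edges \emph{half}, and the edges of value $1$ \emph{full}. Color the
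half edges properly with three colors. Let $H_i$ consist of all full
edges and the half edges of color $i$. It has maximum degree two.

List the cycles of $H_1,H_2,H_3$, with repetition. A listed cycle with
only full edges has at least three edges, each lying in exactly three
listed cycles. Any other listed cycle has at least two full edges. Each
of those lies on a path of full edges ending at a vertex where one
color is missing, so it lies in at most two listed cycles. By Hall's
theorem we can select a different full edge from each listed cycle.

Delete each selected edge from the $H_i$ containing its cycle. We obtain
three unions of disjoint paths that cover every full edge at least
twice and every half edge once. One of them has weight at least
$\frac23\,\omega\cdot y$, and it extends to a tour.
\qed
\end{MyProof}

\subsection{CD and EPR of an Arbitrary Facet}

\begin{MyProof}[of Theorem~\ref{th:bounds}]
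By~\eqref{eq:norm}, every tour is at squared distance $n(n-3)/(n-1)$
from $C$. A facet contains at least $n(n-3)/2$ tours. This gives the
two evident bounds. For $x_e\le1$, the stated equalities
are~\eqref{eq:subtour} with $k=2$.

For any other $F$, apply Lemma~\ref{lem:twothirds} to $y=2\omega$. It
gives $2\ge\frac43\|\omega\|^2$, so by~\eqref{eq:normal}
\[
d_w(F)^2\ge\frac{2(n-2)^2}{(n-1)(2n-3)}>\frac{n-3}{n-1}.
\]
Now let $X$ be a uniformly random tour, and take $a=\Pi a$ as in
Lemma~\ref{lem:normal}. Two given edges both lie in $X$ with probability
$2/((n-1)(n-2))$ if they meet, and twice that if they are disjoint. The
entries of $a$ sum to $-2a_e$ over the other edges meeting $e$, and to
$a_e$ over the edges disjoint from $e$. The cross terms therefore
cancel, and $a\cdot X$ has mean $0$ and variance $2\|a\|^2/(n-1)$ (see
also~\cite{BB}). Cantelli's one-sided Chebyshev inequality gives
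\begin{equation}\label{eq:cantelli}
\epr(F)\le\frac2{2+(n-1)\,d_w(F)^2},
\end{equation}
which is less than $2/(n-1)$.
\qed
\end{MyProof}

\section{An Almost Simplicial Facet}
\label{sec:facet}

We split the vertices into a long cycle of \emph{rows} and a much
shorter cycle of \emph{columns}. A tour earns a reward for each column
edge that it breaks. Certain edges between rows and columns are free,
but they are placed so that a tour crossing twice on free edges must
buy a chord. Each chord is priced at the best reward that it makes
available. The rewards vary along the column cycle, so almost every
chord has just one best use. Ties among the comparatively few column
chords make the inequality a facet.

Throughout, $n$ is large and all implied constants are absolute.

\subsection{Rows and Columns}

Let $N$ be the largest odd integer with $N^{11}\le n$, and let $L=N^5$.
Define \emph{steps} $\Delta_1,\dots,\Delta_k$ as six consecutive runs:
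\[
\begin{array}{l|cccccc}
\text{length of run}& L & N^4 & N^2 & N^2 & N^4-1 & 2L\\\hline
\text{value of step}& \;+1\; & \;+L\; & \;+1\; & \;-1\; & -L & \;-1\;
\end{array}
\]
The number $k=\Theta(N^5)$ is even, and the steps sum to zero.

The columns are $k$ of the vertices, numbered modulo $k$. They form a
cycle $Z'$ with edges $e_v=\{v,v+1\}$. Edge $e_v$ has \emph{value}
$g_v=g(e_v)$, where $g_0=0$ and $g_v=g_{v-1}+\Delta_v$. The values rise
strictly from $0$ to $G=L+N^4L+N^2$ and then fall strictly back to $0$.
Put
\[
\mu_v=\min(g_{v-1},g_v),\qquad M_v=\max(g_{v-1},g_v),\qquad
\nu(e_v)=\mu_v+\mu_{v+1}-g_v .
\]
Then $M_v-\mu_v\in\{1,L\}$. The number $\nu(e)$ equals $G-2$ for the
edge of value $G$, equals $0$ for $e_0$, and otherwise equals the
smaller of the values of the two neighboring edges. So $\nu\ge0$, with
equality only on $e_{-1},e_0,e_1$.

The \emph{low band} consists of the odd columns with $2N^2<v\le3N^2$.
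Their edges have distinct values in $[2N^2,3N^2]$. The \emph{high band}
consists of the odd columns in the third run. Their edges have values
at least $G-N^2$. An even column $w$ is \emph{steep} if
$\Delta_{w-1}=L$.

The remaining $m=n-k$ vertices are the rows $1,\dots,m$, forming a
cycle $Z$ in this order. Rows $1,\dots,N$ are \emph{special} and the
others are \emph{ordinary}. Let $Y$ be the set of the $N+2$ rows having
a special neighbor on $Z$. It contains the special rows.

\subsection{Free Cells}

A \emph{cell} $(r,v)$ is the edge joining row $r$ to column $v$. Its
\emph{diagonal neighbors} are the four cells $(r\pm1,v\pm1)$. A cell
$(r,v)$ with $v$ odd is a \emph{candidate} if either $r$ is special, or
$r$ is ordinary, $v$ is in the low band and $r\equiv v\pmod N$.

Mark each candidate independently with probability $1/2$. Let $A$ be
the set of marked cells $(r,v)$ for which no other marked cell $(r',v')$
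has both $r'-r$ and $v'-v$ in $\{0,\pm2,\pm4\}$. A cell is \emph{free}
if it lies in $A$, or lies in an even column and has no diagonal
neighbor in $A$. No two free cells are diagonal neighbors.

\begin{MyLemma}\label{lem:pattern}
The marks can be chosen so that the following hold.
\begin{enumerate}
\item[(P1)] For distinct non-adjacent rows $r,s$ there is a column $v$
with $(r,v)$ and $(s,v+1)$ free. It is in the low band if $r$ is
ordinary, and in the high band if $r$ is special.
\item[(P2)] For distinct non-adjacent columns $v,w$ there is a row $r$
with $(r,v)$ and $(r+1,w)$ free.
\item[(P3)] For any column $v$ and even columns $w,w'$ there is a row
whose cells in $v,w,w'$ are free.
\item[(P4)] For any rows $r,s$ and columns $v,v'$ there is a steep
column, at distance at least two from $v$ and $v'$, whose cells in rows
$r,r+1,s,s+1$ are free.
\end{enumerate}
\end{MyLemma}

\begin{MyProof}
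There are $O(n^4)$ requirements. Each asks for one row or column that
makes at most four prescribed cells free. In each case there are
$\Omega(N)$ choices, pairwise at least ten apart, for which the
prescribed cells in odd columns are candidates. In (P2) and (P3) we take
these choices among the special rows.

Say that a choice \emph{succeeds} if its prescribed cells in odd columns
are marked, and every other candidate within four rows and four columns
of a prescribed cell is unmarked. Prescribed cells are never diagonal
neighbors. Two of them lie in odd columns only in (P2), where their
rows differ by one. So success makes all prescribed cells free.

The choices depend on disjoint sets of $O(1)$ cells. They succeed
independently, each with probability bounded below by a positive
constant. The probability that some requirement fails is therefore
$O(n^4)\,e^{-\Omega(N)}<1$.
\qed
\end{MyProof}

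Fix such marks. Put $\rho(r,v)=0$ on free cells. On any other cell, let
$\rho(r,v)$ be the largest $g(\{v,w\})$ for which $(r,v)$ has a free
diagonal neighbor in column $w$.

\begin{MyLemma}\label{lem:cells}
Every non-free cell $(r,v)$ has a free diagonal neighbor, so
$\rho(r,v)\in\{\mu_v,M_v\}$. If $v$ is odd and none of
$(r,v-2),(r,v),(r,v+2)$ lies in $A$, then $\rho(r,v)=M_v$.
\end{MyLemma}

\begin{MyProof}
For even $v$ this is the definition. Let $v$ be odd and $\eta=\pm1$.
Suppose that neither $(r+1,v+\eta)$ nor $(r-1,v+\eta)$ is free. Then
$A$ meets both $\{r,r+2\}\times\{v,v+2\eta\}$ and
$\{r,r-2\}\times\{v,v+2\eta\}$. By the definition of $A$ these two
cells coincide, so they equal $(r,v+2\eta)$. This cannot happen for
both signs $\eta$, again by the definition of $A$.
\qed
\end{MyProof}

\subsection{The Inequality}

An \emph{option} of a row chord $\{i,j\}$ consists of a sign $\eta$ and
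two free cells $(i+\eta,v)$, $(j+\eta,w)$ in adjacent columns. Its value
is $g(\{v,w\})$. Let $c(i,j)$ be the largest value of an option. Options
exist by (P1), and each uses a cell of $A$. Hence
\begin{equation}\label{eq:chords}
G-N^2\le c(i,j)\le G\ \text{ if $\{i,j\}$ meets $Y$},\qquad
2N^2\le c(i,j)\le3N^2\ \text{ otherwise}.
\end{equation}
Put $\kappa=G-\frac12$, and define $a\in\mathbb R^E$ by
Table~\ref{tab:coef}. Our inequality is
\begin{equation}\label{eq:main}
a\cdot x\;\ge\;2\kappa+\sum_v g_v .
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{6pt}
\caption{Coefficients of the inequality}\label{tab:coef}
\begin{tabular}{|l|c|}\hline
Edge & Coefficient\\\hline
Edge of $Z$ & $0$\\
Row chord $\{i,j\}$ & $c(i,j)$\\
Edge $e_v$ of $Z'$ & $g_v$\\
Column chord $\{i,j\}$ & $\max(g_i+g_j,\ g_{i-1}+g_{j-1})$\\
Cell $(r,v)$ & $\kappa+\rho(r,v)$\\\hline
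\end{tabular}
\end{table}

A tour $T$ with $2h$ cells induces a subgraph $Q$ on the columns made of
$h$ disjoint paths, some possibly single vertices. Let $\ex(Q)$ be the
total coefficient of the chords of $Q$ minus the total value of the
edges of $Z'$ that it breaks. Let $c(T)$ and $\rho(T)$ be the sums over
the row chords and the cells of $T$. The slack of $T$
in~\eqref{eq:main} is
\begin{equation}\label{eq:slack}
c(T)+\rho(T)+\ex(Q)+(h-1)(2G-1).
\end{equation}

\subsection{Validity}

\begin{MyLemma}\label{lem:columns}
Let $Q$ consist of $h$ disjoint paths covering the columns.
\begin{enumerate}
\item[(a)] If $h=1$ and the ends of $Q$ are joined by $e\in Z'$, then
$\ex(Q)\ge-g(e)$, with equality only if $Q$ has no chord.
\item[(b)] If $h=1$ and the ends are non-adjacent, then $\ex(Q)\ge0$.
Equality holds for only $O(k^2)$ paths, each with at most two chords.
\item[(c)] If $h\ge2$, then $\ex(Q)\ge-(h-1)(2G-1)$. Equality requires
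that $h=2$, that $Q$ has no chord, and that the broken edges have values
$G$ and $G-1$.
\end{enumerate}
\end{MyLemma}

\begin{MyProof}
A \emph{stub} is a broken edge together with one of its ends. The number
of stubs at column $i$ is the number of chords at $i$ plus
$2-\deg_Q(i)$. Assign to each chord end its own stub at that column. The
remaining $2h$ stubs lie at the ends of the paths, and we call them
\emph{open}.

The coefficient of a column chord $\{i,j\}$ is at least
\begin{equation}\label{eq:pay}
M_i+\mu_j\;\ge\;\mu_i+\mu_j+1,
\end{equation}
and symmetrically in $i,j$. Let the chord pay $\mu_i$ and $\mu_j$ to its
two stubs, keeping a surplus of at least $1$. The \emph{balance} of a
broken edge $e$ is what its stubs receive minus $g(e)$. It is $-g(e)$ if
both stubs are open, at least $-L$ if one is open, and $\nu(e)\ge0$ if
neither is. The sum of all balances and surpluses is $\ex(Q)$.

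\smallskip
(a) The edge $e$ is broken, and we may choose its two stubs as the open
ones. Then $\ex(Q)$ is at least $-g(e)$ plus the number of chords.

\smallskip
(c) Since $L\le G/2$, we have $\ex(Q)\ge-hG$, which gives strict
inequality for $h\ge3$. Let $h=2$. If the open stubs lie on two edges,
then $\ex(Q)$ is at least $-(2G-1)$ plus the number of chords, and
equality needs the values $G$ and $G-1$. Otherwise
$\ex(Q)\ge-G-2L>-(2G-1)$.

\smallskip
(b) The open stubs lie on distinct edges $e=\{v,i\}$ and $f=\{w,j\}$,
where $v,w$ are the ends of $Q$.

Suppose that the stubs $(e,i)$ and $(f,j)$ belong to different chords.
By~\eqref{eq:pay} these chords can pay $M_i\ge g(e)$ and $M_j\ge g(f)$
to them instead. All balances are then non-negative, so $\ex(Q)\ge0$.
Equality leaves no room for a third chord, and the third broken edge
must be one of $e_{-1},e_0,e_1$. There are $O(k^2)$ such paths.

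Suppose instead that both stubs belong to the chord $\{i,j\}$. If
$(v,w)$ is $(i+1,j+1)$ or $(i-1,j-1)$, the chord can pay $g(e)+g(f)$.
Then $\ex(Q)\ge0$, with equality only if there is no other chord. There
are again $O(k^2)$ such paths.

Up to exchanging names, the remaining case is $v=i+1$, $w=j-1$. The
coefficient of the chord is then
\[
g(e)+g(f)-\min(\Delta_i,-\Delta_j).
\]
The arc $v,v+1,\dots,w$ misses $i$, so it cannot be contained in $Q$.
It therefore has a broken edge $e^*$, which has no open stub. In
particular $Q$ has a second chord, with positive surplus. So
$\ex(Q)>0$ will follow from
\[
\nu(e^*)\ge\min(\Delta_i,-\Delta_j).
\]
This is clear unless $\Delta_i>0>\Delta_j$. In that case
$g_i,\dots,g_{j-1}$ is unimodal, with $g_i\ge\Delta_i$ and
$g_{j-1}\ge-\Delta_j$. The number $\nu(e^*)$ is either a term of this
sequence or $G-2\ge L$, which proves the bound.
\qed
\end{MyProof}

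\begin{MyLemma}\label{lem:valid}
Inequality~\eqref{eq:main} is valid, and every tight tour has one of
the following types.
\begin{enumerate}
\item[(0)] Two cells and no chord.
\item[(1)] One row chord, no column chord, and two cells forming an
option of largest value for that chord.
\item[(2)] Two cells, no row chord, and one of the $O(k^2)$ paths of
Lemma~\ref{lem:columns}(b).
\item[(3)] Four cells with $\rho=0$, no chord, and broken column edges
of values $G$ and $G-1$.
\end{enumerate}
\end{MyLemma}

\begin{MyProof}
Row chords have positive cost and $\rho\ge0$. So~\eqref{eq:slack} and
Lemma~\ref{lem:columns}(b,c) settle every case except that of a tour
with two cells $(r,v),(s,w)$ for which $e=\{v,w\}\in Z'$. Let $v$ be the
odd end. By Lemma~\ref{lem:columns}(a) it suffices to prove
\begin{equation}\label{eq:rows}
c(T)+\rho(r,v)+\rho(s,w)\ge g(e),
\end{equation}
and that equality in the presence of a row chord forces exactly one row
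chord and two free cells.

Suppose that $r,s$ are adjacent. The two cells are diagonal neighbors,
so they are not both free. If one is free, the other has $\rho\ge g(e)$.
If neither is, their sum is at least $\mu_v+\mu_w\ge g(e)$. Any row chord
makes~\eqref{eq:rows} strict.

Now let $r,s$ be non-adjacent, so that $T$ has a row chord. If it has
only one and both cells are free, they form an option, and
\eqref{eq:rows} holds by the definition of $c$. If $\rho(r,v)=M_v$,
then~\eqref{eq:rows} is strict. By Lemma~\ref{lem:cells} we may therefore
assume that one of $(r,v),(r,v\pm2)$ lies in $A$, and that $T$ has a
second row chord or a non-free cell. We show that~\eqref{eq:rows} is
strict, using~\eqref{eq:chords}.

If $r$ is ordinary, then $v$ is within two of the low band. So
$g(e)\le3N^2+2$ and $\Delta_v=\Delta_w=1$. Two chords cost at least
$4N^2>g(e)$. A chord and a non-free cell cost at least
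$2N^2+g(e)-1>g(e)$.

Let $r$ be special. It is an end of the path induced on the rows, so
one of its edges in $Z$ is broken. The other end of that edge lies in
$Y$ and is not $s$, so it meets a chord of $T$. That chord costs at
least $G-N^2$. A second chord brings the total above $G$. A non-free
cell adds at least $g(e)-L$, which suffices because $G-N^2>L$.
\qed
\end{MyProof}

\subsection{The Inequality Defines a Facet}

\begin{MyLemma}\label{lem:facet}
Inequality~\eqref{eq:main} defines a facet $F_n$ of $\TSP{n}$.
\end{MyLemma}

\begin{MyProof}
Tours with six cells are not tight, so the face is proper. Let
$b\cdot x=b_0$ hold on all tight tours. We must show that $b$ is a
multiple of $a$ plus a potential.

Let $\chi$ be the incidence vector of the set of all cells. In Steps
1--3 we use only tight tours with $\chi\cdot x=2$, and we work modulo
potentials and $\chi$. This allows us to add one constant to all edges
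between rows, and another to all edges between columns.

\smallskip\noindent\emph{Step 1: free cells and $Z$.}
Let $w$ be steep, and let $v$ be at distance at least two from $w$. Let
$Q_{vw}$ be the path from $v$ to $w$ whose only chord is $\{v-1,w-1\}$.
Since $\Delta_{v-1}+\Delta_{w-1}\ge0$, we have $\ex(Q_{vw})=0$. Whenever
$(r,v)$ and $(r+1,w)$ are free, they join $Q_{vw}$ and $Z-\{r,r+1\}$ into
a tight tour. Hence
\begin{equation}\label{eq:theta}
b(r,v)+b(r+1,w)-b(\{r,r+1\})=\theta(v,w)
\end{equation}
for a number $\theta(v,w)$ independent of $r$.

Suppose that rows $r$ and $s$ both have free cells in columns $v$ and
$v'$. Choosing $w$ by (P4), we get
\[
b(r,v)-b(r,v')=\theta(v,w)-\theta(v',w)=b(s,v)-b(s,v').
\]
Call this common difference $\gamma(v,v')$. By (P3), $\gamma(v,0)$ is
defined for all $v$, and $\gamma(v,w)=\gamma(v,0)-\gamma(w,0)$ for all
even $w$. Every row has a free cell in an even column, by (P4). So
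$b(r,v)-\gamma(v,0)$ is constant on the free cells of each row $r$.
After subtracting a potential, $b$ vanishes on all free cells.

Given rows $r,s$, two applications of (P4) supply non-adjacent steep
columns $v,w$ for which~\eqref{eq:theta} applies to both $r$ and $s$.
Thus $b$ is constant on $Z$, and we may take this constant to be zero.

\smallskip\noindent\emph{Step 2: the remaining edges.}
Put $g'_v=g'(e_v)=b(e_v)$ and $\Delta'_v=g'_v-g'_{v-1}$. Adding $t$ to
all edges between columns adds $(k-1)t$ to $b_0$ and $kt$ to $\sum g'_v$.
We may thus assume $b_0=\sum g'_v$. On a tight tour with two cells, the
sum of $b$ over the chords and cells now equals the sum of $g'$ over the
broken column edges. This determines every other entry of $b$:
\begin{itemize}
\item A non-free cell and the free diagonal neighbor defining its
$\rho$ lie in a tight tour without chords. So its entry is $g'(e)$ for
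an edge $e$ with $g(e)=\rho$.
\item A row chord and a best option lie in a tight tour. So its entry
is $g'(e)$ for an edge $e$ with $g(e)=c(i,j)$.
\item By (P2), each of the two paths whose only chord is the column
chord $\{i,j\}$ extends to a tour using two free cells and no row chord.
So the entry of $\{i,j\}$ is $g'_i+g'_j$ if $\Delta_i+\Delta_j\ge0$, and
is $g'_{i-1}+g'_{j-1}$ if $\Delta_i+\Delta_j\le0$.
\end{itemize}

\noindent\emph{Step 3: the edges of $Z'$.}
The last item gives $\Delta'_i=-\Delta'_j$ whenever $i,j$ are
non-adjacent and $\Delta_i=-\Delta_j$. These pairs connect all steps of
size $1$, and also all steps of size $L$. So $\Delta'=\lambda\Delta$ on
the former and $\Delta'=\lambda'\Delta$ on the latter. The steps of size
$1$ sum to $-L$, those of size $L$ sum to $L$, and $\sum\Delta'_v=0$.
Therefore $\lambda=\lambda'$ and $g'=\lambda g+g'_0$.

By (P2) there is a cell $(r,1)\in A$. The definition of $A$ excludes
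$(r,-1)$ and $(r+2,-1)$. So $(r+1,0)$ is non-free with $\rho=g_0=0$, and
its entry in $b$ is $g'_0$. By (P4), choose a steep $w$ with $(r+2,w)$
free. The tour formed from $Q_{0w}$, the cells $(r+1,0)$ and $(r+2,w)$,
and $Z-\{r+1,r+2\}$ is tight. By Step 2, the entry of its chord already
equals the sum of $g'$ over its two broken column edges. Hence $g'_0=0$.

Thus $g'=\lambda g$, and Step 2 gives $b=\lambda(a-\kappa\chi)$.

\smallskip\noindent\emph{Step 4: a tight tour with four cells.}
We have shown that the original $b$ equals $\lambda a+\lambda''\chi$
plus a potential. One tight tour with four cells will force
$\lambda''=0$. Let $w$ be the even end of the edge of value $G$. The two
edges of $Z'$ at $w$ have values $G$ and $G-1$. By (P2), choose $s$ with
$(s,w-1)$ and $(s+1,w+1)$ free. Choose adjacent rows $r,r+1$ outside
$Y\cup\{s,s+1\}$. Their cells in column $w$ are free, since $w\pm1$ are
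not in the low band. Traverse the rows from $s+1$ up to $r$, visit $w$,
and traverse the rows from $r+1$ up to $s$. Then traverse the columns
from $w-1$ down to $w+1$, and return to $s+1$. This tour has slack zero
by~\eqref{eq:slack}.
\qed
\end{MyProof}

\subsection{EPR of the Facet}

\begin{MyProof}[of Theorem~\ref{th:main}(a)]
We count the types in Lemma~\ref{lem:valid}. There are at most $2mk$
tours of type (0), and $O(k^2m)=O(n^2/N)$ of type (2).

In type (3) there are two choices for $Q$. The ends of its paths have
$\mu>0$, so all four cells are free. One of these ends is an odd column
outside the low band, and its cell must be in a special row. So one of
the two broken edges of $Z$ meets a special row, which leaves $O(Nm)$
tours.

Each value is taken by at most two edges of $Z'$. Hence each row chord
lies in at most eight tours of type (1). Consider a chord $\{i,j\}$ that
misses $Y$. Its options use edges at low band columns, and these edges
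have distinct values. Two best options must therefore use the same edge,
with the same odd end $v$. An option on this edge is determined by which
of $i+1,i-1,j+1,j-1$ it joins to $v$, and that row is congruent to $v$
modulo $N$. So two best options force $i-j\equiv0,\pm2\pmod N$.

All but $O(m^2/N+Nm)$ row chords thus lie in exactly one tour of type
(1). Altogether $\tau(F_n)\le\binom m2+O(n^2/N)$. The lower bound
$\tau(F_n)\ge n(n-3)/2$ holds for every facet.
\qed
\end{MyProof}

\subsection{CD of the Facet}

\begin{MyProof}[of Theorem~\ref{th:main}(b)]
By Lemma~\ref{lem:valid}, a tight tour has at most four edges outside
$Z\cup Z'$. So the entries of any $y\in F_n$ on the $n$ edges of
$Z\cup Z'$ sum to at least $n-4$. The Cauchy--Schwarz inequality
and~\eqref{eq:norm} give
\[
\|y-C\|^2\ge\frac{(n-4)^2}n-\frac{2n}{n-1}\ge n-10.
\tag*{\qed}
\]
\end{MyProof}

\subsection{Weak CD of the Facet}

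\begin{MyProof}[of Theorem~\ref{th:main}(c)]
We compare~\eqref{eq:main} with the subtour inequality
$\chi\cdot x\ge2$ on the set of columns. Let $p$ be the potential with
vertex values $G$ on $Y$, $M_v$ on each odd column $v$, and $0$
elsewhere. Write
\[
a=\kappa\chi+p+z.
\]
Call a column \emph{tall} if $M_v>2L$. There are $O(N^4)$ tall columns,
all far from the low band. If $v$ is tall and $r\notin Y$, then
$z(r,v)=0$. Indeed, the cell is free when $v$ is even, and has
$\rho=M_v$ by Lemma~\ref{lem:cells} when $v$ is odd. Also $z$ vanishes on
the edges of $Z$ that miss $Y$. Using~\eqref{eq:chords}, the other
entries fall into three groups:
\begin{itemize}
\item Row chords with at most one end in $Y$. There are $O(N^{22})$
entries, each of size $O(N^2)$.
\item Cells and edges between columns that meet neither $Y$ nor a tall
column. There are $O(N^{16})$ entries, each of size $O(N^5)$.
\item Edges within $Y$, edges of $Z$ leaving $Y$, cells meeting $Y$, and
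edges between columns with a tall end. There are $O(N^9)$ entries, each
of size $O(G)=O(N^9)$.
\end{itemize}
It follows that $\|z\|=O(N^{27/2})$ and $|z\cdot C|=O(N^{13})$.

Let $T$ be a tight tour with two cells. The sum of $|z|$ over $Z\cup Z'$
is $O(NG+N^4G+kL)=O(N^{13})$, and $T$ has at most four other edges. So
$|z\cdot T|=O(N^{13})$, and
\[
a\cdot(C-T)=\kappa\,(\chi\cdot C-2)+O(N^{13}),\qquad
\|\Pi a\|=\kappa\,\|\Pi\chi\|+O(N^{27/2}).
\]
Here $\chi\cdot C-2=\Theta(k)$. By~\eqref{eq:dw} and~\eqref{eq:subtour},
\[
\frac{(\chi\cdot C-2)^2}{\|\Pi\chi\|^2}=2-O(1/k).
\]
Both main terms are therefore $\Theta(\kappa k)=\Theta(N^{14})$.
Now~\eqref{eq:dw} gives $d_w(F_n)^2=2+O(N^{-1/2})$.
\qed
\end{MyProof}

\section{Validation}
\label{sec:validation}

The formulae of Section~\ref{sec:bounds} can be compared by hand with
those of~\cite{Warme}. A subtour on $k$ vertices has normal form
$\omega=1/(k-1)$ inside $S$, $\omega=1/(n-k-1)$ inside $V-S$, and zero
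on the cut. Substitution in~\eqref{eq:normal}
recovers~\eqref{eq:subtour}.

The comb on six vertices has $\omega=1/2$ on the teeth and $\omega=1/4$
on the two triangles. This gives $d_w^2=128/105$, in agreement with
Warme's comb formula, and shows that the bound $\omega_e\le1/2$ is
attained. Inequality~\eqref{eq:cantelli} is an equality for both
$x_e\ge0$ and $x_e\le1$.

The facet $F_n$ is obtained only for very large $n$, and we have not
tested it by computer. We made no attempt to optimize the exponents.

\section{Future Research}
\label{sec:future}

\subsection{Simplicial Facets}
Our facet is not shown to be a simplex. Does $\TSP{n}$ have a facet with
exactly $n(n-3)/2$ tours for every large $n$? The surplus tours in our
count come from ties, so one would need to retain just enough ties for
the proof of Lemma~\ref{lem:facet}.

\subsection{The Remaining Factor of $\sqrt2$}
Does every facet outside the subtour relaxation have
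$d_w^2\ge2-o(1)$? By~\eqref{eq:normal}, this asks whether its normal form
has $\|\omega\|^2\le1+o(1)$. We have proved only $\|\omega\|^2\le3/2$.
A positive answer would show that $F_n$ has asymptotically the largest
ratio $d/d_w$ of any facet.

\section{Conclusion}
\label{sec:conclusion}

Apart from the non-negativity facets, no facet of $\TSP{n}$ is stronger
than $x_e\le1$ under EPR, CD or weak CD. For large $n$, being a facet
guarantees asymptotically no more EPR than the dimension forces, and
essentially no smaller CD than that of a single tour. A facet that is
this weak under both indicators can still have the weak CD of a subtour.
Closed forms for weak CD, convenient as they are, therefore cannot in
general stand in for CD or EPR.

\end{document}
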